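\documentclass[11pt]{amsart}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks,citecolor=red]{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{remark}[definition]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Range}{\operatorname{Range}}
\newcommand{\vol}{\mathrm{vol}}

\begin{document}
\title[Block Kaczmarz beyond volume sampling]
{Randomized block Kaczmarz beyond volume sampling: Lower bounds for all block sizes and a gap between real and complex matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

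\begin{abstract}
When blocks of $s$ rows are drawn by volume sampling, the randomized block Kaczmarz method for a consistent system of rank $r$ has convergence factor at most $1-\rho_s$, where $\rho_s=\sigma_r^2/(\sigma_s^2+\cdots+\sigma_r^2)$. We ask how much the rate $\rho_s$ can be improved on one fixed matrix as $s$ varies. For any prescribed singular values, we construct a real matrix on which no block distribution has a rate above $2s\rho_s$, for any $s$. Conversely, on every real matrix the best rate is at least a constant times $s\rho_s/d$ for most $s$ in the sense of logarithmic density, where $d$ is the stable rank of the pseudoinverse. Suppose now that removing each of the first $k\le r/2$ singular values divides the remaining sum of squares by at least $4$. Then, on every real matrix, volume sampling is beaten by a factor $K$ at all but $O(Kd\log(k+1))$ of the block sizes $s\le k$. This is false over the complex numbers: if the divisor is also at least $k^2$, a scaled Fourier matrix admits no rate above $4\rho_s$ for any $s\le k$. Examples show that neither the factor $d$ nor the exceptional block sizes can be removed. The improved distributions come from a randomized Carath\'eodory reduction and an entropy estimate. They use the singular value decomposition and are not proposed as practical samplers.
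\end{abstract}

\maketitle

\section{Introduction}

The randomized block Kaczmarz (RBK) method \cite{NT}, a block form of the method of Strohmer and Vershynin \cite{SV}, solves a consistent linear system
\begin{equation}\label{eq:system}
Ax=b,\qquad A\in\mathbb{F}^{m\times n},\quad \mathbb{F}\in\{\R,\mathbb{C}\},
\end{equation}
by enforcing a few equations at a time. Given a block $\cS_\ell\subseteq[m]:=\{1,\ldots,m\}$, it sets
\begin{equation}\label{eq:rbk}
x^{\ell+1}=x^\ell-A_{\cS_\ell}^\dagger(A_{\cS_\ell}x^\ell-b_{\cS_\ell}),
\end{equation}
where $A_\cS$ consists of the rows indexed by $\cS$ and $\dagger$ is the pseudoinverse. Let $P_\cS:=A_\cS^\dagger A_\cS$, and let $x^0_*$ be the solution nearest to $x^0$. The error $y^\ell:=x^\ell-x_*^0$ lies in $\Range(A^*)$ and satisfies $y^{\ell+1}=(I-P_{\cS_\ell})y^\ell$.

Suppose that the blocks are drawn independently from a distribution $\cD$. We call
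\[
\mu(\cD):=\min\big\{\E_{\cS\sim\cD}\|P_\cS z\|_2^2:\ z\in\Range(A^*),\ \|z\|_2=1\big\}
\]
the \emph{rate} of $\cD$. It determines the worst-case exponent of mean-square convergence up to a factor two, since
\[
(1-\mu(\cD))^{2\ell}\le\sup_{y^0\ne0}\frac{\E\|y^\ell\|_2^2}{\|y^0\|_2^2}\le(1-\mu(\cD))^{\ell}.
\]
The upper bound follows from the Pythagorean theorem, and the lower bound from $\E y^\ell=(I-\E P_\cS)^\ell y^0$; see \cite{GR}. We write $\mu_s$ for the largest rate of a distribution on blocks of at most $s$ rows.

Xiang, Xie and Zhang \cite{XXZ} studied volume sampling \cite{DRVW}, which picks a block of size $s$ with probability proportional to $\det(A_\cS A_\cS^*)$. For a real matrix with nonzero singular values $\sigma_1\ge\cdots\ge\sigma_r$, they showed that its rate $\mu_s^{\vol}$ is at least
\[
\rho_s:=\frac{\sigma_r^2}{T_s},\qquad T_s:=\sigma_s^2+\cdots+\sigma_r^2 .
\]
They then used this formula to compare different block sizes on the same matrix, and singled out matrices with a few dominant singular values as the favorable case.

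Such a comparison concerns the whole sequence $\rho_1,\rho_2,\ldots$. To show that the sequence cannot be improved, one needs a single matrix that is hard for every block size. In this paper, we determine how hard one matrix can be. The answer depends on the field.

\subsection{Our contributions}
Let $d:=\sigma_r^2\|A^\dagger\|_F^2$ be the stable rank of $A^\dagger$. Roughly, it counts the singular values comparable to the smallest one. For example, $d\le\pi^2/6$ if $\sigma_{r+1-i}\ge i\sigma_r$ for all $i$. All our results concern iteration \eqref{eq:rbk} for consistent systems, without relaxation or momentum.

\begin{itemize}
\item[1.] For any singular values, we construct one real matrix with $\mu_s\le2s\rho_s$ for all $s$. A corresponding bound on the number of steps needed to halve the error holds for arbitrary block sequences, including adaptive ones of varying size (Theorem \ref{thm:haar}).

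\item[2.] When $d$ is bounded, the factor $s$ has the right order for every spectrum. Every real matrix satisfies $\mu_s\ge\varepsilon^2s\rho_s/d$ outside a set of block sizes of logarithmic density at most $90\varepsilon$ (Theorem \ref{thm:general}).

\item[3.] Suppose that $T_{s+1}\le\delta^2T_s$ for $s\le k$, where $k\le r/2$ and $\delta\le1/2$. Then $\mu_s^{\vol}\le\frac32\rho_s$ for $s\le k$, whereas every real matrix satisfies
\[
\sum_{s=1}^k\frac{\rho_s}{\mu_s}\le(2+O(\delta))\,d\ln(k+1)
\]
(Theorem \ref{thm:dominant}). For bounded $d$ and large $k$, volume sampling therefore loses a factor of order at least $k/\ln k$ at most of the block sizes $s\le k$, whatever the singular vectors are. In contrast, a complex matrix with the same singular values has $\mu_s\le(1-\delta^2)^{-1}e^{s^2\delta^2}\rho_s$ for all $s\le k$ (Theorem \ref{thm:fourier}). If $\delta\le1/k$, the sum above is at least $k/4$ for this matrix.

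\item[4.] We show by real examples that the factor $d$ is needed, and that no gain beyond a constant can be promised at an individual block size (Theorem \ref{thm:necessary}).
\end{itemize}

\subsection{Related work}
Volume sampling was analyzed for block coordinate descent by Rodomanov and Kropotov \cite{RK}. Determinantal blocks of random size were treated in \cite{MDK,DY}, and Gaussian sketches in \cite{DR}. Rates of order $s\rho_s$ are available from this literature if the block size may exceed $s$ by a constant or logarithmic factor. With dominant singular values, such an enlargement changes $\rho_s$ exponentially, so these results do not decide what blocks of size $s$ can achieve. The problem of optimizing the distribution for a given matrix goes back to \cite{GR}.

The closest results come from numerical integration. If $u_r,v_r$ are the last singular vectors, maximizing $\|P_\cS v_r\|_2$ amounts to choosing the best $s$ quadrature nodes for the kernel $AA^*$ and the weight $u_r$. Hinrichs, Krieg, Novak and Vyb\'iral \cite{HKNV} proved lower bounds of order $T_s/s$ on the squared quadrature error for regularly decaying spectra. Krieg and Vyb\'iral \cite{KV} removed the regularity assumption, but their tail sum begins at a constant multiple of $s$. In Theorem \ref{thm:haar} it begins at $s$ itself.

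In the other direction, Dolbeault, Krieg and Ullrich \cite{DKU} attain the order $T_s/s$ with a constant multiple of $s$ nodes; see \cite{NSU} for positive weights. With exactly $s$ nodes, volume sampling was analyzed in \cite{BBC}, and Hayakawa, Oberhauser and Lyons \cite{HOL} obtained the bound $4T_s$ by Carath\'eodory reduction. For geometric decay, both results give the order $T_s$. Lower bounds for one fixed $s$ can also be phrased through matrices whose $s\times s$ principal submatrices are positive semidefinite, whose eigenvalues are studied in \cite{BDSS}. We are not aware of an earlier result that gains an unbounded factor over volume sampling, at equal block size, for all real matrices with a given spectrum, or of the distinction between the two fields.

Several of our tools are borrowed. The randomized Carath\'eodory step is that of the cube method of Deville and Till\'e \cite{DT}; see \cite{Bansal,WL} for related unbiased rounding schemes. Preserving the diagonal of the residual kernel is an idea from \cite{HOL}. Charging many steps to one entropy budget is familiar from correlation rounding \cite{RT}. Lemma \ref{lem:mix} adapts Elfving's argument in optimal design \cite{Elfving}, and Theorem \ref{thm:fourier} uses the annihilating polynomial of Tur\'an's power sum method \cite{Turan}.

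\subsection{Organization}
Section 2 fixes notation and collects four lemmas. Section 3 presents the hard matrices. Section 4 derives the improved rates for real matrices from one key proposition, which is proved in Section 5 by constructing the distributions. Section 6 lists open questions.

\section{Basic definitions and preliminaries}

\subsection{Basic definitions}
We write $A=\sum_{j=1}^r\sigma_ju_jv_j^*$ for the singular value decomposition, with real vectors when $A$ is real. We put $\lambda_j:=\sigma_j^2$ and $\lambda_{r+1}=T_{r+1}:=0$, so that $d=\sum_{j=1}^r\lambda_r/\lambda_j$. A vector is \emph{$s$-sparse} if it has at most $s$ nonzero entries. The standard basis vectors are $\mathbf e_i$, and $L_k:=\sum_{s=1}^k1/s\ge\max\{1,\ln(k+1)\}$.

The Cauchy--Schwarz inequality gives $(r-s+1)^2\le T_s\sum_{j=s}^r\lambda_j^{-1}$, and hence
\begin{equation}\label{eq:cs}
\frac{\lambda_r}{d\,T_s}\le\frac1{(r-s+1)^2},\qquad s\in[r].
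\end{equation}
For $1\le t\le r+1$, let
\[
\theta_t:=\min_{0\le\kappa<t}\frac{T_{\kappa+1}}{t-\kappa},
\]
where $\kappa$ is an integer. This sequence is nonincreasing, is positive for $t\le r$, and satisfies
\begin{equation}\label{eq:theta}
T_s\ge(t-s+1)\theta_t,\qquad1\le s\le t\le r+1 .
\end{equation}

\begin{definition}[Dominant singular values]
Let $1\le k<r$ and $0<\delta\le1/2$. The singular values are \emph{$(k,\delta)$-dominant} if $T_{s+1}\le\delta^2T_s$ for all $s\in[k]$.
\end{definition}

In this case $\lambda_s\ge(1-\delta^2)T_s$ for $s\in[k]$. No decay is required among $\sigma_{k+1},\ldots,\sigma_r$.

\subsection{Some useful lemmas}
The following lemmas are proved in the appendix. The first two bound $\mu_s$ from above and from below.

\begin{lemma}\label{lem:test}
Let $v\in\Range(A^*)$ be a unit vector. Suppose that, for each $s$ in a set $\mathcal K$,
\[
|\langle A^*c,v\rangle|^2\le\xi_s\|A^*c\|_2^2\quad\text{for all $s$-sparse }c\in\mathbb F^m .
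\]
Then $\mu_s\le\xi_s$ for $s\in\mathcal K$. Moreover, if $y^0=v$, every sequence of blocks with sizes in $\mathcal K$ satisfies
\[
\|y^\ell\|_2\ge\frac{1-\Lambda}{1+\Lambda},\qquad\Lambda:=\sum_{i=0}^{\ell-1}\xi_{|\cS_i|}.
\]
\end{lemma}

\begin{lemma}\label{lem:mix}
Let $A$ be real. For each $j\in[r]$, let $w_j$ be a bounded random vector with $\E w_j=v_j$. Suppose that $w_j$ takes countably many values, each nonzero and of the form $A^\top c$ with $c$ being $s$-sparse. Then
\[
\mu_s^{-1}\le\sum_{j=1}^r(\E\|w_j\|_2)^2 .
\]
\end{lemma}

The next lemma shows that, for dominant singular values, the analysis in \cite{XXZ} is essentially exact. Any substantial gain must then come from a different distribution.

\begin{lemma}\label{lem:vol}
If $A$ is real and has $(k,\delta)$-dominant singular values, then
\[
\rho_s\le\mu_s^{\vol}\le\frac{1-\delta^2}{1-2\delta^2}\,\rho_s\le\frac32\rho_s,\qquad s\in[k].
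\]
\end{lemma}

\begin{lemma}\label{lem:sum}
If $W$ is a finite interval of positive integers with largest element $\tau$, then
\[
\sum_{s\in W}\frac1{\sqrt{s(\tau-s+1)}}\le\pi\sqrt{\frac{|W|}{\tau}}\le\pi\Big(\sum_{s\in W}\frac1s\Big)^{1/2}.
\]
\end{lemma}

\section{Matrices that are hard for all block sizes}

\subsection{A real matrix with arbitrary singular values}
Our first example has a Haar basis as its left singular vectors.

\begin{theorem}\label{thm:haar}
For any $\sigma_1\ge\cdots\ge\sigma_r>0$, there is a matrix $A\in\R^{r\times r}$ with these singular values such that
\[
\mu_s\le2s\rho_s\qquad\text{for all }s\in[r].
\]
Moreover, if $y^0=v_r$ and the blocks in \eqref{eq:rbk} are chosen in any way, with sizes $s_0,s_1,\ldots$, then $\|y^\ell\|_2\le1/2$ requires $\sum_{i<\ell}s_i\rho_{s_i}\ge1/6$.
\end{theorem}

\begin{proof}
Consider the binary tree on $\{1,\ldots,2r-1\}$ in which each node $t<r$ has children $2t$ and $2t+1$. Its $r$ leaves index the rows of $A$. Give node $t$ the mass $p_t:=2^{-\lfloor\log_2t\rfloor}$, and let $B_t$ be the set of leaves in the subtree rooted at $t$. For a set $B$ of leaves, write $p(B):=\sum_{i\in B}p_i$. Then $p(B_t)=p_t$. The functions
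\[
f_t:=p_t^{-1/2}(\mathbf 1_{B_{2t}}-\mathbf 1_{B_{2t+1}})\quad(t<r),\qquad f_r:=1
\]
on the leaves are orthonormal with respect to $p$. Hence the matrix $A_{it}:=\sqrt{p_i}\,f_t(i)\,\sigma_t$ has the required singular values, with $v_t=\mathbf e_t$.

Let $c$ be $s$-sparse. Put $\nu_i:=c_i\sqrt{p_i}$ and $\hat\nu_t:=\sum_i\nu_if_t(i)$, so that $(A^\top c)_t=\sigma_t\hat\nu_t$. We claim that
\begin{equation}\label{eq:haar}
\|A^\top c\|_2^2\ge\frac{T_s}{2s}\,\hat\nu_r^2 .
\end{equation}
By homogeneity we may assume that $\hat\nu_r=\sum_i\nu_i=1$.

Fix $j$ with $s\le j<r$. The $j+1$ cells $B_{j+1},\ldots,B_{2j+1}$ partition the leaves, and their masses differ by a factor of at most two. The functions $f_1,\ldots,f_j,f_r$ form an orthonormal basis of the functions that are constant on these cells. Let $O$ be the union of the cells that meet $\supp c$; there are at most $s$ of them. Parseval's identity and the Cauchy--Schwarz inequality give
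\[
1+\sum_{t\le j}\hat\nu_t^2=\sum_{t=j+1}^{2j+1}\frac{\big(\sum_{i\in B_t}\nu_i\big)^2}{p_t}\ge\frac1{p(O)} .
\]
At least $j+1-s$ cells lie outside $O$, so
\[
\sum_{t\le j}\hat\nu_t^2\ge\frac{1-p(O)}{p(O)}\ge\frac{j+1-s}{2s}.
\]
Since $\hat\nu_r=1$, the bound $\sum_{t\le j}\hat\nu_t^2\ge(j+1-s)/(2s)$ also holds for $j=r$. Summation by parts yields
\[
\|A^\top c\|_2^2=\sum_{j=1}^r(\lambda_j-\lambda_{j+1})\sum_{t\le j}\hat\nu_t^2
\ge\sum_{j=s}^r(\lambda_j-\lambda_{j+1})\frac{j+1-s}{2s}=\frac{T_s}{2s},
\]
which is \eqref{eq:haar}. As $\langle A^\top c,v_r\rangle^2=\lambda_r\hat\nu_r^2$, Lemma \ref{lem:test} applies with $\xi_s=2s\rho_s$. Finally, $(1-\Lambda)/(1+\Lambda)\le1/2$ forces $\Lambda\ge1/3$.
\end{proof}

\subsection{A complex matrix with dominant singular values}
Over $\mathbb C$, the factor $s$ disappears once the leading singular values are sufficiently separated.

\begin{theorem}\label{thm:fourier}
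For any $(k,\delta)$-dominant $\sigma_1\ge\cdots\ge\sigma_r>0$, there is a matrix $A\in\mathbb C^{r\times r}$ with these singular values such that
\[
\mu_s\le\frac{e^{s^2\delta^2}}{1-\delta^2}\,\rho_s\qquad\text{for all }s\in[k].
\]
In particular, if also $\delta\le1/k$, then $\mu_s\le4\rho_s$ for all $s\in[k]$.
\end{theorem}

\begin{proof}
Let $z_1,\ldots,z_r$ be the $r$-th roots of unity, and set $A_{it}:=r^{-1/2}\bar z_i^{\,t}\sigma_t$. This matrix has the required singular values, with $v_t=\mathbf e_t$. We have $(A^*c)_t=\sigma_t\hat c_t$, where $\hat c_t:=r^{-1/2}\sum_ic_iz_i^t$. Note that $\hat c_r=\hat c_0$.

Let $c$ be supported on a set $\cS$ of size $s\le k$, and write
\[
\prod_{i\in\cS}(1-z/z_i)=1+\sum_{t=1}^sa_tz^t,\qquad|a_t|\le\binom st .
\]
This polynomial vanishes at $z_i$ for $i\in\cS$, so $\hat c_r=-\sum_{t=1}^sa_t\hat c_t$. For $t\le s$, dominance gives $\lambda_t\ge(1-\delta^2)\delta^{-2(s-t)}T_s$. Therefore,
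\[
|\hat c_r|^2\le\|A^*c\|_2^2\sum_{t=1}^s\frac{|a_t|^2}{\lambda_t}
\le\frac{\|A^*c\|_2^2}{(1-\delta^2)T_s}\sum_{i=0}^{s-1}\binom si^2\delta^{2i}
\le\frac{e^{s^2\delta^2}\|A^*c\|_2^2}{(1-\delta^2)T_s},
\]
where we used $\binom si^2\le s^{2i}/i!$. Lemma \ref{lem:test} with $v=v_r$ gives the first claim. The second follows from $4e/3<4$.
\end{proof}

\section{Improved rates for real matrices}

\subsection{Arbitrary singular values}
We first show that, for bounded $d$, no real matrix is much harder on average than that of Theorem \ref{thm:haar}.

\begin{theorem}\label{thm:general}
For every real matrix $A$ of rank $r$ and every $k\in[r]$,
\begin{equation}\label{eq:general}
\frac1{L_k}\sum_{s=1}^k\frac1s\sqrt{\frac{s\rho_s}{\mu_s}}\le90\sqrt d .
\end{equation}
Consequently, for every $\varepsilon>0$, the set $\mathcal B:=\{s\in[k]:\mu_s<\varepsilon^2s\rho_s/d\}$ satisfies $\sum_{s\in\mathcal B}1/s\le90\varepsilon L_k$.
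\end{theorem}

For the matrix of Theorem \ref{thm:haar}, the left side of \eqref{eq:general} is at least $1/\sqrt2$. Thus, for every spectrum, its supremum over real matrices lies between $1/\sqrt2$ and $90\sqrt d$. The inequality $\mu_s\ge\rho_s$ alone would give a bound of order $\sqrt k/L_k$.

The proof rests on the following proposition, which is established in Section 5. Its point is that all block sizes share the same numbers $J_W$.

\begin{proposition}\label{prop:key}
Let $A$ be real and $k\in[r]$. Let $\cW$ be a partition of $[k]$ into intervals, and for each $W\in\cW$ fix an integer $\kappa_W$ with $0\le\kappa_W<\min W$. Put
\begin{equation}\label{eq:Theta}
\Theta_W:=\gamma_W\frac{T_{\kappa_W+1}}{\min W-\kappa_W},\qquad
\gamma_W:=\begin{cases}2,&W=\{\kappa_W+1\},\\6,&\text{otherwise.}\end{cases}
\end{equation}
Then there are numbers $J_W\ge0$ with $\sum_{W\in\cW}J_W\le\ln(k+1)$ such that, for all $s\in[k]$,
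\begin{equation}\label{eq:key}
\sqrt{\frac{\lambda_r}{d\mu_s}}\le\sum_{W\in\cW:\,\max W\ge s}\sqrt{\Theta_WJ_W}
+18\sqrt{\theta_{k+1}\ln(k+1)}+\sqrt{\frac{r\lambda_r}d}.
\end{equation}
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:general}]
For $a\ge0$, let
\[
W_a:=\{t\in[k]:\ 4^{-a-1}\theta_1<\theta_t\le4^{-a}\theta_1\}.
\]
The nonempty sets $W_a$ partition $[k]$ into consecutive intervals. For each of them, let $\kappa_{W_a}$ attain the minimum that defines $\theta_{\min W_a}$. Then $\Theta_{W_a}\le6\cdot4^{-a}\theta_1$. Write $J_a:=J_{W_a}$ and $M_a:=\sum_{s\in W_a}1/s$, with $J_a=M_a=0$ if $W_a$ is empty.

We multiply \eqref{eq:key} by $(sT_s)^{-1/2}$ and sum over $s\in[k]$. The left side becomes $d^{-1/2}\sum_s s^{-1}\sqrt{s\rho_s/\mu_s}$. Let $\Sigma_1,\Sigma_2,\Sigma_3$ be the contributions of the three terms on the right.

If $s\in W_b$ and $\tau=\max W_b$, then \eqref{eq:theta} gives $T_s\ge(\tau-s+1)4^{-b-1}\theta_1$. By Lemma \ref{lem:sum},
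\[
\sum_{s\in W_b}(sT_s)^{-1/2}\le\pi\,2^{b+1}\sqrt{M_b/\theta_1}.
\]
Applying the Cauchy--Schwarz inequality for each value of $a-b$, we obtain
\[
\Sigma_1\le2\pi\sqrt6\sum_{b\ge0}\sum_{a\ge b}2^{b-a}\sqrt{M_bJ_a}\le4\pi\sqrt6\,\sqrt{L_k\ln(k+1)}.
\]
Next, \eqref{eq:theta} implies $T_s\ge(k-s+1)\theta_{k+1}$. Lemma \ref{lem:sum} with $W=[k]$ then gives $\Sigma_2\le18\pi\sqrt{\ln(k+1)}$. Finally, by \eqref{eq:cs} and $\sqrt{r/s}\le(r+1)/s$,
\[
\Sigma_3\le\sum_{s=1}^k\frac{\sqrt{r/s}}{r-s+1}\le\sum_{s=1}^k\Big(\frac1s+\frac1{r-s+1}\Big)\le2L_k .
\]
Since $4\pi\sqrt6+18\pi+2<90$, this proves \eqref{eq:general}. Each $s\in\mathcal B$ contributes more than $\sqrt d/(\varepsilon s)$ to the sum in \eqref{eq:general}, which gives the last claim.
\end{proof}

\subsection{Dominant singular values}
For dominant singular values we can count the exceptional block sizes and compare directly with volume sampling.

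\begin{theorem}\label{thm:dominant}
Let $A$ be real with $(k,\delta)$-dominant singular values, where $k\le r/2$. Then
\[
\sum_{s=1}^k\frac{\rho_s}{\mu_s}\le C_\delta\,d\ln(k+1),\qquad C_\delta:=\Big(\frac{\sqrt2+20\delta}{1-\delta}\Big)^2 .
\]
Consequently, for every $K>0$, we have $\mu_s\ge K\mu_s^{\vol}$ for all but at most $\frac32C_\delta Kd\ln(k+1)$ values of $s\in[k]$.
\end{theorem}

\begin{proof}
Apply Proposition \ref{prop:key} with the singletons $W=\{t\}$ and $\kappa_W=t-1$, so that $\Theta_W=2T_t$, and write $J_t:=J_{\{t\}}$. We have $\theta_{k+1}\le T_{k+1}$. By \eqref{eq:cs},
\[
\frac{r\lambda_r}{d\,T_{k+1}}\le\frac r{(r-k)^2}\le\frac4r\le2\le4\ln(k+1).
\]
Thus the last two terms of \eqref{eq:key} sum to at most $20\sqrt{T_{k+1}\ln(k+1)}$. Divide \eqref{eq:key} by $\sqrt{T_s}$ and use $T_t\le\delta^{2(t-s)}T_s$ for $s\le t\le k+1$. This gives
\[
\sqrt{\frac{\rho_s}{d\mu_s}}\le\sqrt2\sum_{t=s}^k\delta^{t-s}\sqrt{J_t}+20\,\delta^{k+1-s}\sqrt{\ln(k+1)} .
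\]
We now take Euclidean norms over $s\in[k]$. By Young's convolution inequality, the first term has norm at most $\sqrt{2\ln(k+1)}/(1-\delta)$. The second has norm at most $20\delta\sqrt{\ln(k+1)}/(1-\delta)$. Squaring proves the first claim. If $\mu_s<K\mu_s^{\vol}$, then $\rho_s/\mu_s>2/(3K)$ by Lemma \ref{lem:vol}, and the second claim follows.
\end{proof}

\begin{remark}
Fix $r\ge2k$ and take $\sigma_j=\delta^j$. These singular values are $(k,\delta)$-dominant, and $d\le1/(1-\delta^2)$. Let $\Phi_{\mathbb F}$ be the supremum of $\sum_{s\le k}\rho_s/\mu_s$ over all matrices over $\mathbb F$ with these nonzero singular values. As $\delta\to0$, Theorems \ref{thm:haar}, \ref{thm:fourier} and \ref{thm:dominant} give
\[
\tfrac12\ln(k+1)\le\Phi_{\R}\le(2+o(1))\ln(k+1),\qquad\Phi_{\mathbb C}\ge(1-o(1))k .
\]
The two fields already differ for $k=3$, because $2\ln4<3$.
\end{remark}

\subsection{Necessity of the restrictions}
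Theorems \ref{thm:general} and \ref{thm:dominant} involve $d$ and average over $s$. Neither feature can be dropped.

\begin{theorem}\label{thm:necessary}
Let $k\ge1$ and $0<\delta\le1/2$. Among invertible real $2k\times2k$ matrices with $(k,\delta)$-dominant singular values,
\begin{itemize}
\item[(a)] there is one with $d\le k+1$ and $\mu_s\le5\rho_s$ for all $s\in[k]$;
\item[(b)] for each $s_0\in[k]$, there is one with $d\le2$ and $\mu_{s_0}\le5\rho_{s_0}$.
\end{itemize}
\end{theorem}

By part (a), the exponent of $d$ cannot be lowered in either theorem.

\begin{proof}
Let $G_0\in\R^{2k\times k}$ consist of two stacked identity matrices, and let $\varepsilon>0$ be small. Choose a matrix $Z$ whose entries are algebraically independent over $\mathbb Q$ and within $\varepsilon$ of those of $G_0$. Form $G$ from $Z$ by multiplying the first $s-1$ entries of row $k+s$ by a rational number $\varepsilon_s\in(0,1]$, for $s=2,\ldots,k$. Then $G$ is still entrywise within $\varepsilon$ of $G_0$, and all its minors are nonzero. Denote its columns by $g_1,\ldots,g_k$.

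We claim that the $\varepsilon_s$ can be chosen so that, for every $s\in[k]$,
\begin{equation}\label{eq:generic}
|\langle c,g_s\rangle|\ge(1-2\varepsilon)|c_{k+s}|\quad\text{for all $s$-sparse }c\perp g_1,\ldots,g_{s-1}.
\end{equation}
This is clear for $s=1$. For $s\ge2$, we may assume that $c_{k+s}=1$ and that the remaining support lies in a set $R\not\ni k+s$ of size $s-1$. Solving the orthogonality conditions gives
\[
\langle c,g_s\rangle=Z_{k+s,s}-\varepsilon_sZ_{k+s,[s-1]}\,G_{R,[s-1]}^{-1}G_{R,s}.
\]
The vector $G_{R,[s-1]}^{-1}G_{R,s}$ does not involve $\varepsilon_s$. Nor does it depend on $\varepsilon_t$ for $t>s$, which can only rescale a whole row of $G_{R,[s]}$. Choosing $\varepsilon_2,\ldots,\varepsilon_k$ small enough, in this order, therefore gives \eqref{eq:generic}.

Let $u_1,\ldots,u_k$ be the Gram--Schmidt orthonormalization of $g_1,\ldots,g_k$, and extend it to an orthogonal matrix $U$ of order $r=2k$. In case (b), take $u_r$ to be the normalized projection of $\mathbf e_{k+s_0}$ onto $\Range(G)^\perp$. Set $A:=U\operatorname{diag}(\sigma_1,\ldots,\sigma_r)$, where
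\[
\lambda_j=\tau^{\min\{j,k+1\}}\ \text{ in case (a)},\qquad\lambda_j=\tau^j\ \text{ in case (b)}.
\]
For small $\tau>0$, the dominance condition and the bounds on $d$ hold, and $T_s=(1+O(\tau))\lambda_s$ for $s\le k$.

Let $s\in[k]$ in case (a), and $s=s_0$ in case (b). For each block $\cS$ of size $s$, the matrix $U_{\cS,[s]}$ is invertible. Hence there are numbers $a_1,\ldots,a_s$, independent of $\tau$, with $c_{k+s}=\sum_{t\le s}a_t\langle c,u_t\rangle$ for all $c$ supported on $\cS$. Apply \eqref{eq:generic} to the $c$ with $\langle c,u_s\rangle=1$ and $\langle c,u_t\rangle=0$ for $t<s$. This shows that $|a_s|\le\|g_s\|_2/(1-2\varepsilon)$. By the Cauchy--Schwarz inequality, every $s$-sparse $c$ satisfies
\[
c_{k+s}^2\le\frac{\|A^\top c\|_2^2}{\lambda_s}\Big(\frac{\|g_s\|_2^2}{(1-2\varepsilon)^2}+O(\tau)\Big),
\]
where the implied constant depends only on $G$.

Let $\Delta_s$ be the distance from $\mathbf e_{k+s}$ to $\Range(G)$. In both cases $\|A^{-1}\mathbf e_{k+s}\|_2^2\ge\Delta_s^2/\lambda_r$. Lemma \ref{lem:test}, with $v$ proportional to $A^{-1}\mathbf e_{k+s}$, now gives
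\[
\mu_s\le\Big(\frac{\|g_s\|_2^2}{(1-2\varepsilon)^2\Delta_s^2}+O(\tau)\Big)\rho_s .
\]
As $\varepsilon\to0$, we have $\|g_s\|_2^2\to2$ and $\Delta_s^2\to1/2$. Choosing first $\varepsilon$ and then $\tau$ small makes the factor less than $5$.
\end{proof}

\section{Construction of the improved distributions}

In view of Lemma \ref{lem:mix}, we want to write each $v_j$ as the mean of short combinations of $s$ rows. We begin with a combination of all rows and remove the rows one at a time, keeping the mean fixed. Each removal creates an error, which we bound by the entropy it consumes.

\subsection{Removing one point}
Let $p$ be a probability vector on a finite set $\Omega$, and let $F=(F_1,\ldots,F_r):\Omega\to\R^r$. For a probability vector $q$, write $q[g]:=\sum_iq_ig(i)$ and $\cH(q):=-\sum_iq_i\ln q_i$. Recall that $0\le\cH(q)\le\ln|\supp q|$. We assume that $p[F_l^2]\le\lambda_l$ for all $l$. Then the function $R_\kappa:=\sum_{l>\kappa}F_l^2$ satisfies $p[R_\kappa]\le T_{\kappa+1}$ for $0\le\kappa\le r$.

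Let $h$ be a real function on $\supp q$ with $q[h]=0$. We call $\alpha,\beta>0$ \emph{admissible} if $q_i^+:=q_i(1+\alpha h_i)$ and $q_i^-:=q_i(1-\beta h_i)$ are nonnegative for all $i$. The \emph{split} of $q$ is the random probability vector $q'$ that equals $q^+$ with probability $\eta:=\beta/(\alpha+\beta)$, and $q^-$ otherwise. Since $\eta\alpha=(1-\eta)\beta$, we have $\E q'=q$.

\begin{lemma}\label{lem:split}
A split satisfies $\cH(q)-\E\cH(q')\ge2(\eta\alpha)^2q[h^2]$.
\end{lemma}

\begin{proof}
Put $\eta_i:=\eta(1+\alpha h_i)$, so that $1-\eta_i=(1-\eta)(1-\beta h_i)$. Since $\E q'=q$,
\[
\cH(q)-\E\cH(q')=\E\sum_iq_i'\ln\frac{q_i'}{q_i}
=\sum_iq_i\Big(\eta_i\ln\frac{\eta_i}\eta+(1-\eta_i)\ln\frac{1-\eta_i}{1-\eta}\Big).
\]
By Pinsker's inequality, the expression in parentheses is at least $2(\eta_i-\eta)^2=2(\eta\alpha h_i)^2$.
\end{proof}

Algorithm \ref{alg:stage} uses splits to shrink the support without changing $q[F_1],\ldots,q[F_\kappa]$. All ties are resolved by a fixed rule.

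\begin{algorithm}
\caption{Stage $t$ with parameter $\kappa$}\label{alg:stage}
\begin{algorithmic}
\Require A probability vector $q$ with $|\supp q|\le t+1$, and $0\le\kappa\le\min\{t-1,r\}$.
\begin{enumerate}
\item[1:] If $|\supp q|\le t$, stop.
\item[2:] Let $V$ be the space of real functions $h$ on $\supp q$ with $q[h]=0$ and $q[hF_l]=0$ for $l\le\kappa$.
\item[3:] If $t=\kappa+1$, choose a nonzero $h\in V$ and the largest admissible $\alpha,\beta$.
\item[4:] If $t\ge\kappa+2$, minimize $\|q[hF]\|_2^2/q[h^2]$ over nonzero $h\in V$ with $q[hR_\kappa]=0$. Scale the minimizer so that $\max_i|h_i|=1$, and set $\alpha=\beta=1$.
\item[5:] Replace $q$ by its split and return to Step 1.
\end{enumerate}
\Ensure A random probability vector with at most $t$ nonzero entries.
\end{algorithmic}
\end{algorithm}

In Step 3, there are $t$ equations in $t+1$ unknowns, so $h$ exists. It takes both signs, and both outcomes of the split lose a point.

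In Step 4, the feasible space has dimension at least $t-\kappa-1\ge(t-\kappa)/2$. By Bessel's inequality, the sum of $\|q[hF]\|_2^2$ over an $L^2(q)$-orthonormal basis of this space is at most $q[R_\kappa]$. The minimizer therefore satisfies
\begin{equation}\label{eq:bessel}
\|q[hF]\|_2^2\le\frac{2\,q[R_\kappa]}{t-\kappa}\,q[h^2].
\end{equation}
Each such split loses a point with probability at least $1/2$. Hence the algorithm stops almost surely and has countably many outcomes. By bounded convergence, the mean of its output is its input.

\begin{remark}
These dimension counts are where real entries are needed. If $F$ is complex, each condition $q[hF_l]=0$ imposes two real equations.
\end{remark}

\subsection{The error over an interval of stages}

\begin{lemma}\label{lem:window}
Let $W=\{t_1,\ldots,t_2\}$ and $0\le\kappa\le\min\{t_1-1,r\}$, and define $\Theta_W$ by \eqref{eq:Theta} with $\kappa_W=\kappa$. Let $q^{(t_2+1)}$ be a countably valued random probability vector with mean $p$ and at most $t_2+1$ nonzero entries. Run the stages $t_2,t_2-1,\ldots,t_1$ with parameter $\kappa$, and let $q^{(t)}$ be the output of stage $t$. Put $I_W:=\E\cH(q^{(t_2+1)})-\E\cH(q^{(t_1)})\ge0$. Then
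\[
\E\big\|q^{(s)}[F]-q^{(t_2+1)}[F]\big\|_2\le\sqrt{\Theta_WI_W},\qquad s\in W .
\]
\end{lemma}

\begin{proof}
For a split of the current vector $q$, let $D:=\cH(q)-\E[\cH(q')\mid q]$. Among the stages $t_2,\ldots,s$, those with $t\ge\kappa+2$ come first. They are followed by the stage $t=\kappa+1$ only if $s=t_1=\kappa+1$. Let $Y',Y''$ be the changes of $q[F]$ during these two parts, and let $I',I''$ be the corresponding expected decreases of entropy. By Lemma \ref{lem:split}, we have $I',I''\ge0$ and $I'+I''\le I_W$.

During the first part, $q[R_\kappa]$ keeps its initial value $X:=q^{(t_2+1)}[R_\kappa]$. Here $\eta\alpha=1/2$, so Lemma \ref{lem:split} gives $q[h^2]\le2D$. By \eqref{eq:bessel}, each increment $\pm q[hF]$ has squared norm at most $4XD/(t_1-\kappa)$. The increments are martingale differences, so their second moments add. Summing over the splits and using bounded convergence, we get
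\[
\E\big[\|Y'\|_2^2\mid q^{(t_2+1)}\big]\le\frac{4X}{t_1-\kappa}\,D',
\]
where $D'$ is the expected decrease of entropy during the first part, conditional on $q^{(t_2+1)}$. We have $\E X=p[R_\kappa]\le T_{\kappa+1}$ and $\E D'=I'$. Jensen's inequality and the Cauchy--Schwarz inequality give
\[
\E\|Y'\|_2\le\E\sqrt{\frac{4XD'}{t_1-\kappa}}\le\sqrt{\frac{4T_{\kappa+1}I'}{t_1-\kappa}} .
\]

The second part consists of at most one split. Conditional on its input $q$, the Cauchy--Schwarz inequality and Lemma \ref{lem:split} give
\[
\E[\|Y''\|_2\mid q]=2\eta\alpha\|q[hF]\|_2\le2\eta\alpha\sqrt{q[h^2]\,q[R_\kappa]}\le\sqrt{2D\,q[R_\kappa]} .
\]
If no split occurs, the same bound holds with $D=0$. Since $\E q=p$, it follows that $\E\|Y''\|_2\le\sqrt{2T_{\kappa+1}I''}$.

If $W=\{\kappa+1\}$, only the second part is present, and we are done. Otherwise we use $\sqrt{4I'}+\sqrt{2I''}\le\sqrt{6I_W}$, recalling that $t_1-\kappa=1$ whenever the second part is present.
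\end{proof}

\subsection{From sparse probability vectors to blocks}

\begin{proof}[Proof of Proposition \ref{prop:key}]
Fix $j\in[r]$ and set
\[
\Omega:=\supp u_j,\qquad p_i:=u_j(i)^2,\qquad F_l(i):=\frac{\sigma_lu_l(i)}{u_j(i)} .
\]
Then $p[F_l^2]\le\lambda_l$ and $p[F]=\sigma_j\mathbf e_j$. For a probability vector $q$ on $\Omega$, define $c(q)\in\R^m$ by $c(q)_i:=q_i/u_j(i)$ on $\Omega$, and zero elsewhere. It has the same support as $q$, and
\begin{equation}\label{eq:dictionary}
A^\top c(q)=\sum_{l=1}^rq[F_l]\,v_l .
\end{equation}

We first reduce $p$ to $k+1$ points. Let $\kappa\le k$ attain the minimum that defines $\theta_{k+1}$, and put $N:=k+1-\kappa$. The intervals
\[
W'_a:=\{t:\ 2^aN\le t-\kappa<2^{a+1}N\},\qquad a\ge0,
\]
partition the integers above $k$. Choose $a_0$ with $\max W'_{a_0}\ge m$. Starting from $p$, run the stages in $W'_{a_0},\ldots,W'_0$ in decreasing order, all with parameter $\kappa$. We have $\Theta_{W'_a}\le6\cdot2^{-a}\theta_{k+1}$. Also,
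\[
\max W'_a+1\le2^{a+1}(k+1)\le(k+1)^{a+2},
\]
so $I_{W'_a}\le(a+2)\ln(k+1)$. Lemma \ref{lem:window} gives
\[
\E\big\|q^{(k+1)}[F]-p[F]\big\|_2\le\sqrt{6\,\theta_{k+1}\ln(k+1)}\sum_{a\ge0}2^{-a/2}\sqrt{a+2}\le Q,
\]
where $Q:=18\sqrt{\theta_{k+1}\ln(k+1)}$. For the last step, note that $\sum_a2^{-a/2}<3.5$ and $\sum_a(a+2)2^{-a/2}<15.1$, so the series is less than $7.3$ by the Cauchy--Schwarz inequality.

Next run the stages $k,k-1,\ldots,1$, using the parameter $\kappa_W$ on each $W\in\cW$. Let $I_{W,j}$ be the expected decrease of entropy on $W$. These decreases telescope, so
\begin{equation}\label{eq:budget}
\sum_{W\in\cW}I_{W,j}\le\E\cH(q^{(k+1)})\le\ln(k+1).
\end{equation}

For $s\in[k]$, let $w_j:=\sigma_j^{-1}A^\top c(q^{(s)})$. By \eqref{eq:dictionary}, $\E w_j=v_j$. Since $F_j\equiv\sigma_j$, we also have $\langle w_j,v_j\rangle=1$, so $w_j\ne0$. Thus $w_j$ satisfies the assumptions of Lemma \ref{lem:mix}. By \eqref{eq:dictionary} and Lemma \ref{lem:window},
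\[
\E\|w_j\|_2\le1+\frac1{\sigma_j}\E\big\|q^{(s)}[F]-p[F]\big\|_2
\le1+\frac1{\sigma_j}\Big(Q+\sum_{W\in\cW:\,\max W\ge s}\sqrt{\Theta_WI_{W,j}}\Big).
\]

The weights $\omega_j:=\lambda_r/(d\lambda_j)$ sum to one. Hence, by \eqref{eq:budget}, the numbers $J_W:=\sum_j\omega_jI_{W,j}$ sum to at most $\ln(k+1)$. They do not depend on $s$. Multiply the last display by $\sqrt{\lambda_r/d}$ and take Euclidean norms over $j\in[r]$. Lemma \ref{lem:mix} and the triangle inequality yield
\[
\sqrt{\frac{\lambda_r}{d\mu_s}}\le\sqrt{\frac{r\lambda_r}d}+Q+\sum_{W\in\cW:\,\max W\ge s}\sqrt{\Theta_WJ_W},
\]
which is \eqref{eq:key}.
\end{proof}

\section{Concluding remarks}

We have studied how far the rates $\rho_s$ of \cite{XXZ} can be improved on a single matrix. For real matrices with bounded $d$, the worst-case gain is of order $s$, on logarithmic average over the block sizes. Volume sampling misses this gain when the leading singular values are dominant. For complex matrices with sufficiently separated leading singular values, no gain beyond a constant can be guaranteed at the corresponding block sizes.

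Several questions remain. Our distributions require the singular vectors, and it would be useful to obtain part of the gain at a cost comparable to that of volume sampling. Theorem \ref{thm:fourier} gives a constant only for $\delta=O(1/k)$, and we do not know whether the two fields behave differently for fixed $\delta$ and large $k$. Finally, our bounds do not cover the momentum variant in \cite{XXZ}.

\begin{thebibliography}{99}

\bibitem{Bansal}
Nikhil Bansal. On a generalization of iterated and randomized rounding. In {\em Proceedings of STOC}, 2019.

\bibitem{BBC}
Ayoub Belhadji, R\'emi Bardenet, and Pierre Chainais. Kernel interpolation with continuous volume sampling. In {\em Proceedings of ICML}, 2020. arXiv:2002.09677.

\bibitem{BDSS}
Grigoriy Blekherman, Santanu S. Dey, Kevin Shu, and Shengding Sun. Hyperbolic relaxation of $k$-locally positive semidefinite matrices. {\em SIAM J. Optim.}, 32, 2022. arXiv:2012.04031.

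\bibitem{DR}
Micha{\l} Derezi\'nski and Elizaveta Rebrova. Sharp analysis of sketch-and-project methods via a connection to randomized singular value decomposition. {\em SIAM J. Math. Data Sci.}, 6, 2024.

\bibitem{DY}
Micha{\l} Derezi\'nski and Jiaming Yang. Solving dense linear systems faster than via preconditioning. In {\em Proceedings of STOC}, pages 1118--1129, 2024.

\bibitem{DRVW}
Amit Deshpande, Luis Rademacher, Santosh Vempala, and Grant Wang. Matrix approximation and projective clustering via volume sampling. {\em Theory Comput.}, 2:225--247, 2006.

\bibitem{DT}
Jean-Claude Deville and Yves Till\'e. Efficient balanced sampling: The cube method. {\em Biometrika}, 91:893--912, 2004.

\bibitem{DKU}
Matthieu Dolbeault, David Krieg, and Mario Ullrich. A sharp upper bound for sampling numbers in $L_2$. {\em Appl. Comput. Harmon. Anal.}, 63:113--134, 2023.

\bibitem{Elfving}
Gustav Elfving. Optimum allocation in linear regression theory. {\em Ann. Math. Statist.}, 23:255--262, 1952.

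\bibitem{GR}
Robert M. Gower and Peter Richt\'arik. Randomized iterative methods for linear systems. {\em SIAM J. Matrix Anal. Appl.}, 36:1660--1690, 2015.

\bibitem{HOL}
Satoshi Hayakawa, Harald Oberhauser, and Terry Lyons. Positively weighted kernel quadrature via subsampling. In {\em Advances in Neural Information Processing Systems}, 2022. arXiv:2107.09597.

\bibitem{HKNV}
Aicke Hinrichs, David Krieg, Erich Novak, and Jan Vyb\'iral. Lower bounds for integration and recovery in $L_2$. {\em J. Complexity}, 72, 2022. arXiv:2108.11853.

\bibitem{KV}
David Krieg and Jan Vyb\'iral. New lower bounds for the integration of periodic functions. {\em J. Fourier Anal. Appl.}, 29, 2023. arXiv:2302.02639.

\bibitem{MDK}
Mojm\'ir Mutn\'y, Micha{\l} Derezi\'nski, and Andreas Krause. Convergence analysis of block coordinate algorithms with determinantal sampling. In {\em Proceedings of AISTATS}, 2020.

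\bibitem{NT}
Deanna Needell and Joel A. Tropp. Paved with good intentions: Analysis of a randomized block Kaczmarz method. {\em Linear Algebra Appl.}, 441:199--221, 2014.

\bibitem{NSU}
Sebastian Neumayer, Martin Sch\"afer, and Tino Ullrich. Random nodes with positive weights: Richter--Tchakaloff rules and optimal positive quadrature. arXiv:2610.32699, 2026.

\bibitem{RT}
Prasad Raghavendra and Ning Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In {\em Proceedings of SODA}, 2012.

\bibitem{RK}
Anton Rodomanov and Dmitry Kropotov. A randomized coordinate descent method with volume sampling. {\em SIAM J. Optim.}, 30:1878--1904, 2020.

\bibitem{SV}
Thomas Strohmer and Roman Vershynin. A randomized Kaczmarz algorithm with exponential convergence. {\em J. Fourier Anal. Appl.}, 15:262--278, 2009.

\bibitem{Turan}
Paul Tur\'an. {\em On a New Method of Analysis and Its Applications}. Wiley, 1984.

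\bibitem{WL}
Ziyang Wang and Menghao Li. Protected unbiased sparsification: A sharp Loewner curve. arXiv:2611.15247, 2026.

\bibitem{XXZ}
Ruike Xiang, Jiaxin Xie, and Qiye Zhang. Randomized block Kaczmarz with volume sampling: Momentum acceleration and efficient implementation. arXiv:2503.13941, 2025.

\end{thebibliography}

\section{Appendix. Proofs of the lemmas in Section 2}

\subsection{Proofs of Lemmas \ref{lem:test} and \ref{lem:mix}}

\begin{proof}[Proof of Lemma \ref{lem:test}]
The matrix $P_\cS$ is the orthogonal projector onto $\{A^*c:\supp c\subseteq\cS\}$. The assumption therefore gives $\|P_\cS v\|_2^2\le\xi_s$ whenever $|\cS|\le s$, and so $\mu_s\le\xi_s$.

For the second claim, we have $y^0-y^\ell=\sum_{i<\ell}P_{\cS_i}y^i$ and $\sum_{i<\ell}\|P_{\cS_i}y^i\|_2^2=1-\|y^\ell\|_2^2$. Thus
\[
1-\|y^\ell\|_2\le|\langle y^0-y^\ell,v\rangle|\le\sum_{i<\ell}\|P_{\cS_i}y^i\|_2\|P_{\cS_i}v\|_2\le\sqrt{\Lambda(1-\|y^\ell\|_2^2)} .
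\]
Squaring gives $1-\|y^\ell\|_2\le\Lambda(1+\|y^\ell\|_2)$, which is the stated bound.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:mix}]
Let $N_j:=\E\|w_j\|_2$. We draw a block in three steps. First choose $j$ with probability proportional to $N_j^2$. Then choose $w$ from the law of $w_j$ reweighted by $\|w\|_2/N_j$. Finally, output a block $\cS$ of size at most $s$ with $w\in\Range(P_\cS)$.

For any $z$, we have $\|P_\cS z\|_2^2\ge\langle w,z\rangle^2/\|w\|_2^2$. By the Cauchy--Schwarz inequality,
\[
\E[\|P_\cS z\|_2^2\mid j]\ge\frac1{N_j}\,\E\frac{\langle w_j,z\rangle^2}{\|w_j\|_2}
\ge\frac{(\E\langle w_j,z\rangle)^2}{N_j^2}=\frac{\langle v_j,z\rangle^2}{N_j^2}.
\]
Averaging over $j$ gives $\E\|P_\cS z\|_2^2\ge\|z\|_2^2/\sum_jN_j^2$ for all $z\in\Range(A^\top)$.
\end{proof}

\subsection{Proofs of Lemmas \ref{lem:vol} and \ref{lem:sum}}

\begin{proof}[Proof of Lemma \ref{lem:vol}]
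Let $e_s$ be the $s$-th elementary symmetric polynomial, and $\lambda=(\lambda_1,\ldots,\lambda_r)$. By \cite[Lemmas 2.2 and 2.4]{XXZ}, volume sampling satisfies $\mu_s^{\vol}\ge\rho_s$ and
\[
v_r^\top\E[P_\cS]v_r=\lambda_r\,\frac{e_{s-1}(\lambda_1,\ldots,\lambda_{r-1})}{e_s(\lambda)} .
\]
Hence $\mu_s^{\vol}\le\lambda_re_{s-1}(\lambda)/e_s(\lambda)$. Clearly $e_s(\lambda)\ge\lambda_1\cdots\lambda_{s-1}T_s$.

Group the terms $\lambda_{j_1}\cdots\lambda_{j_{s-1}}$ of $e_{s-1}(\lambda)$, where $j_1<\cdots<j_{s-1}$, by the largest $i$ with $j_i=i$, taking $i=0$ if there is none. In group $i$, we have $j_l=l$ for $l\le i$ and $j_l\ge l+1$ for $l>i$. Dominance gives $T_{l+1}\le\delta^2\lambda_l/(1-\delta^2)$ for $l\le k$, so
\[
e_{s-1}(\lambda)\le\sum_{i=0}^{s-1}\lambda_1\cdots\lambda_i\prod_{l=i+1}^{s-1}T_{l+1}
\le\lambda_1\cdots\lambda_{s-1}\sum_{a\ge0}\Big(\frac{\delta^2}{1-\delta^2}\Big)^a .
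\]
The series equals $(1-\delta^2)/(1-2\delta^2)$, which is at most $3/2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sum}]
Let $N:=|W|$ and write $s=\tau-N+i$ with $i\in[N]$. Then $s/\tau\ge i/N$, so the sum is at most
\[
\sqrt{\frac N\tau}\sum_{i=1}^N\frac1{\sqrt{i(N-i+1)}}
\le\sqrt{\frac N\tau}\int_0^N\frac{dx}{\sqrt{x(N-x)}}=\pi\sqrt{\frac N\tau}.
\]
The second inequality of the lemma holds because $1/s\ge1/\tau$ for $s\in W$.
\end{proof}

\end{document}
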